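\documentclass[11pt, a4paper, reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algorithmic}
\usepackage[margin=1.3in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{claim}{Claim}
\newenvironment{claimproof}{\par\noindent\textit{Proof of claim.}\ }{\par\smallskip}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\torus}[1]{\RR^{#1}/\RR\one}
\newcommand{\td}{d_{\Delta}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\inn}{in}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}

\title[The approximation threshold of tropical $k$-means]{The approximation threshold of tropical $k$-means clustering}
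\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Tropical $k$-means clustering partitions equidistant phylogenetic trees with respect to the asymmetric tropical distance. Its known approximation guarantee grows quadratically with the number of taxa. We give an algorithm with factor $k+\eps$, for any number of taxa, which is fixed-parameter tractable in $k$. For every $k\ge2$ the factor $k$ is optimal under the Small-Set Expansion Hypothesis, and a factor linear in $k$ is necessary unless $\mathrm P=\mathrm{NP}$. If $k$ is part of the input, we obtain the factor $k(k+1)$ in polynomial time.
\end{abstract}

\maketitle

\section{Introduction}

Gene trees on the same taxa often disagree so much that no single consensus tree describes them well. Lenzen and Weis \cite{LW} proposed to divide such data into $k$ groups, each summarized by its tropical median \cite{CJ}. This leads to the following optimization problem.

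An equidistant tree on $N$ taxa is determined by its $n=\binom N2$ leaf distances. Two such vectors are compared by the \emph{asymmetric tropical distance}
\begin{equation}\label{eq:dist}
 \td(x,y)\ =\ \sum_{i=1}^n(y_i-x_i)+n\max_i\,(x_i-y_i).
\end{equation}
Let $S$ be a multiset of $m$ points, the \emph{sites}. \emph{Tropical $k$-means clustering} asks for a partition $\mathcal C$ of $S$ into at most $k$ clusters with the least \emph{loss}
\begin{equation}\label{eq:loss}
 \ell(\mathcal C)\ =\ \sum_{C\in\mathcal C}\ \min_{c\in\RR^n}\ \sum_{s\in C}\td(s,c).
\end{equation}
As in \cite{LW}, the distances are not squared. We write $\ell^*$ for the optimum and call $\ell(\mathcal C)/\ell^*$ the \emph{competitive factor} of $\mathcal C$.

The tropical $k$-means++ algorithm has expected competitive factor at most $2n(2+\log k)$; see \cite[Section 3]{LW}. For $100$ taxa this bound exceeds $19\,000$, even for two clusters. The factor $n$ comes from the asymmetry: $\td(x,y)$ can be $n-1$ times as large as $\td(y,x)$, so two sites close to a common centroid can be far from each other. It is natural to ask whether this dependence on the number of taxa is inherent, and what the best possible factor is.

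\subsection{Our contribution}
We show that the answer is governed by $k$ alone. Our main result is an algorithm with expected competitive factor $k+\eps$, whose running time is $(k/\eps)^{O(k)}$ times a polynomial in the input size (Theorem~\ref{thm:main}). For fixed $k$ it can be made deterministic. A second algorithm is polynomial also in $k$ and has factor $k(k+1)$, or $4k-2$ if it may use $2k-1$ clusters (Theorem~\ref{thm:poly}). No sharper analysis of tropical $k$-means++ could give such bounds, since its expected factor is $\Omega(N^2)$ already for $k=2$ (Example~\ref{ex:plusplus}).

Conversely, for every fixed $k\ge4$ it is NP-hard to beat the factor $\frac k2-1+\frac1{2k}$ (Theorem~\ref{thm:np}). Under the Small-Set Expansion Hypothesis it is NP-hard to beat the factor $k$, for every fixed $k\ge2$ (Theorem~\ref{thm:sse}). Both bounds hold for binary trees of a single combinatorial type. Thus the approximation threshold is $\Theta(k)$ if $\mathrm P\ne\mathrm{NP}$, and it equals $k$ if the hypothesis holds as well.

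\subsection{Structure of the paper}
Section~\ref{sec:prelim} collects what we need about the tropical distance and trees. The algorithms are developed in Section~\ref{sec:alg} and the lower bounds in Section~\ref{sec:hard}. Section~\ref{sec:outlook} lists open questions.

\subsection{Related work}
The distance $\td$ goes back to Amini and Manjunath \cite{AM}. Com\u aneci and Joswig \cite{CJ} solved the case $k=1$ by a transportation problem. For $k\ge2$ we know of no earlier guarantee independent of $n$, and of no hardness result.

Other distances behave differently. For fixed $k$ there are approximation schemes in Euclidean space and for several divergences \cite{ABS,JKS}. In any metric, trying all $k$-tuples of sites gives the factor $2$; see Cohen-Addad, Karthik and Lee \cite{CKL} for lower bounds in this setting.

Our algorithms use several known ideas. Rounding with one threshold per class, the thresholds adding up to one, is the method of Lov\'asz for vertex covers of $k$-partite hypergraphs; see \cite{GSS}. Related relaxations appear in submodular cost allocation \cite{CE}, where Mizutani \cite{Miz} obtained the factor $k/2$. There the cost of a class is paid once. Here it is paid by every site in the class, and Lemmas~\ref{lem:balls} and~\ref{lem:threshold} are the new estimates that handle this. Our sampling step is in the spirit of \cite{AV,JKS}. The round-or-cut method was applied to continuous metric clustering by Chakrabarty, Negahbani and Sarkar \cite{CNS}.

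The reduction in Section~\ref{ssec:sse} adapts one of Manurangsi \cite{Man}, which combines a test of Bansal and Khot \cite{BK} with a technique of Raghavendra, Steurer and Tulsiani \cite{RST}. His statement concerns bisections and does not suffice for us, so we give a full proof. We replace the ``It Ain't Over Till It's Over'' theorem \cite{MOO} by a short martingale argument; a martingale proof of that theorem is due to Eldan, Wigderson and Wu \cite{EWW}.

\section{Trees and the asymmetric tropical distance}\label{sec:prelim}

Throughout, $n\ge2$ and the sites have rational coordinates. Inequalities between vectors are meant coordinatewise, and $\oplus$ is the coordinatewise maximum. For $v\in\RR^n$ put
\[
 \sigma(v)=\sum_i v_i\qquad\text{and}\qquad\gamma(v)=\sigma(v)-n\min_i v_i ,
\]
so that $\td(x,y)=\gamma(y-x)$. The function $\gamma$ is nonnegative, subadditive and positively homogeneous. It is invariant under adding multiples of the all-ones vector $\one$, so $\td$ lives on the \emph{tropical torus} $\torus n$. If $u\ge0$, then $\gamma(u)\le\norm u_1$, with equality if $\min_iu_i=0$. In the latter case $\gamma(-u)=n\max_iu_i-\norm u_1$, which shows that
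\begin{equation}\label{eq:skew}
 \gamma(-v)\le(n-1)\gamma(v)\qquad\text{for all }v.
\end{equation}
We also use the metric $\rho(x,y)=\min_{\lambda\in\RR}\norm{y-x+\lambda\one}_1$ on $\torus n$.

\begin{lemma}\label{lem:rho}
We have $\rho(x,y)\le\td(x,y)\le n\rho(x,y)$.
\end{lemma}
\begin{proof}
For the first inequality take $\lambda=-\min_i(y_i-x_i)$. For the second, write $y-x\equiv u-u'$ modulo $\RR\one$ with $u,u'\ge0$ and $\norm u_1+\norm{u'}_1=\rho(x,y)$. By \eqref{eq:skew}, $\gamma(u-u')\le\norm u_1+(n-1)\norm{u'}_1$.
\end{proof}

\subsection{Centroids}
A vector $(t_{ab})$ indexed by pairs of taxa represents an equidistant tree if and only if the maximum of $t_{ab},t_{ac},t_{bc}$ is always attained at least twice. These vectors form a tropically convex set, the Bergman fan of the complete graph \cite{AK}. The tropical median of a cluster attains the inner minimum in \eqref{eq:loss}, is computable in polynomial time, and lies in the tropical convex hull of the cluster \cite[Theorem 4, Corollary 17]{CJ}.

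Any points $c_1,\dots,c_k\in\RR^n$ induce a \emph{Voronoi clustering}, in which each site $s$ goes to a $c_j$ minimizing $\td(s,c_j)$. Its loss is at most $\sum_s\min_j\td(s,c_j)$. It therefore suffices to find good points $c_j$ in $\RR^n$. If the sites are trees, the tropical medians of the resulting clusters are trees as well.

Tropical $k$-means++ draws its first centroid uniformly from $S$. Each further one is drawn with probability proportional to the distance to the nearest centroid already chosen. The algorithm then alternates between Voronoi clusterings and tropical medians.

\begin{example}\label{ex:plusplus}
Let $N\ge3$ and $k=2$. Take $n$ copies of $a=-e_1$, $n$ copies of $b=-e_2$, and one copy of $x=-(n^2-n+1)e_3$, where the $e_i$ are unit vectors. Each of these is a tree with a single cherry. We have
\[
 \td(a,0)=\td(b,0)=1,\quad \td(a,b)=\td(b,a)=n,\quad \td(x,a)=\td(x,b)=n^2 .
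\]
The centroids $0$ and $x$ show that $\ell^*\le2n$. The seeding chooses $\{a,b\}$ with probability $\frac{2n}{2n+1}\cdot\frac12\ge\frac37$. Then $x$ joins the copies of $a$, say. By \eqref{eq:skew}, every $c$ satisfies
\[
 n\,\td(a,c)+\td(x,c)\ \ge\ \td(a,c)+\td(c,a)+\td(x,c)\ \ge\ \td(a,c)+\td(x,a).
\]
So $a$ is the only optimal centroid of its cluster, and the centroids never move. The loss is $n^2$. Hence the expected competitive factor is at least $\frac3{14}\binom N2$.
\end{example}

\subsection{Caterpillars}
The next lemma shows that clustering trees is as hard as clustering arbitrary points.

\begin{lemma}\label{lem:tree}
Let $p\ge2$ and $N=2p+1$. There is an explicit affine map $\phi$ from $[0,1]^p$ to the binary equidistant trees on $N$ taxa of one fixed combinatorial type such that $\ell(\phi(\mathcal C))=N\ell(\mathcal C)$ for every clustering $\mathcal C$ of sites in $[0,1]^p$.
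\end{lemma}
\begin{proof}
Take the taxa $0,\dots,2p$, and let $\iota(b)=\min\{b,N-b\}$. For $x\in\RR^p$ and $a<b$ put $\phi(x)_{ab}=2b+x_{\iota(b)}$. If $x\in[0,1]^p$, this value increases strictly with $b$, so $\phi(x)$ is a binary caterpillar with the taxa in their natural order.

For each $i\in[p]$ there are $i+(N-i)=N$ pairs $a<b$ with $\iota(b)=i$, and $\binom N2=pN$. Hence \eqref{eq:dist} gives $\td(\phi(x),\phi(y))=N\td(x,y)$. Conversely, given $c\in\RR^{pN}$, let $y_i$ be the minimum of $c_{ab}-2b$ over these $N$ pairs. Replacing $c$ by $\phi(y)$ in $\td(\phi(x),c)$ leaves the maximum in \eqref{eq:dist} unchanged and does not increase the sum. So every cluster has an optimal centroid in $\phi(\RR^p)$.
\end{proof}

\section{Tropical $k$-means clustering by rounding}\label{sec:alg}

Let $2\le k\le m$, and represent every site by a vector with $\sigma(s)=0$. For all $c\in\RR^n$ we then have
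\begin{equation}\label{eq:split}
 \td(s,c)\ =\ \sigma(c)+n\max_i\,(s_i-c_i).
\end{equation}
If we raise $c$, the first term grows, and every site in the cluster pays for it. The second term shrinks: it is at most $\lambda$ as soon as $c\ge s-\frac\lambda n\one$. We guess the first term and let a linear program choose the second.

\subsection{A linear relaxation}
Fix a finite set $\Lambda$ of positive numbers, \emph{anchors} $a_1,\dots,a_k\in S$ and \emph{radii} $r_1,\dots,r_k>0$. We look for centroids $c_j\ge a_j$ with $\sigma(c_j)\le r_j$. For $s\in S$, $j\in[k]$ and $\lambda\in\Lambda$, a variable $x_{sj\lambda}\ge0$ indicates that $s$ belongs to cluster $j$ and that $c_j\ge s-\frac\lambda n\one$. Put
\[
 \pi_{ji}(h)\ =\ \max_{s\in S}\ \sum_{\lambda\le n(s_i-h)}x_{sj\lambda}.
\]
This is the extent to which the $i$th coordinate of $c_j$ has to reach the height $h$. Our relaxation is
\begin{equation}\label{eq:lp}
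\begin{aligned}
 \text{minimize}\quad&\sum_{s,j,\lambda}(r_j+\lambda)\,x_{sj\lambda}\\
 \text{subject to}\quad&\sum_{j,\lambda}x_{sj\lambda}=1&&\text{for }s\in S,\\
 &\sum_{i=1}^n\int_{a_{ji}}^\infty\pi_{ji}(h)\,dh\le r_j&&\text{for }j\in[k].
\end{aligned}
\end{equation}
Each $\pi_{ji}$ is a step function that vanishes for large $h$. Its breakpoints are among the numbers $s_i-\lambda/n$, which do not depend on $x$. With one auxiliary variable per step, \eqref{eq:lp} is a linear program of size polynomial in $m$, $n$ and $\abs\Lambda$.

Given a feasible $x$, let $z_{sj}=\sum_\lambda x_{sj\lambda}$. For $0<t\le z_{sj}$, let $\lambda_{sj}(t)$ be the least $\lambda\in\Lambda$ with $\sum_{\lambda'\le\lambda}x_{sj\lambda'}\ge t$. Then
\begin{equation}\label{eq:quantile}
 \int_0^{z_{sj}}\lambda_{sj}(t)\,dt=\sum_\lambda\lambda\,x_{sj\lambda}.
\end{equation}
For $0<t\le1$ we define a tropical linear combination of the sites by
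\begin{equation}\label{eq:chain}
 c_j(t)\ =\ a_j\ \oplus\bigoplus_{s\,:\,z_{sj}\ge t}\Bigl(s-\frac{\lambda_{sj}(t)}n\one\Bigr).
\end{equation}

\begin{lemma}\label{lem:chain}
The function $g_j(t)=\sigma(c_j(t))$ is nonnegative and nonincreasing, and $\int_0^1g_j\le r_j$. If $t\le z_{sj}$, then $\td(s,c_j(t))\le g_j(t)+\lambda_{sj}(t)$.
\end{lemma}
\begin{proof}
The vector $c_j(t)$ is nonincreasing in $t$ and at least $a_j$, and $\sigma(a_j)=0$. For $h>a_{ji}$ we have $c_j(t)_i\ge h$ if and only if $t\le\pi_{ji}(h)$. Therefore
\[
 \int_0^1g_j(t)\,dt=\sum_i\int_0^1\bigl(c_j(t)_i-a_{ji}\bigr)\,dt=\sum_i\int_{a_{ji}}^\infty\pi_{ji}(h)\,dh\le r_j .
\]
The last assertion follows from \eqref{eq:split}.
\end{proof}

\subsection{Random thresholds}
We will use the centroids $c_j(\theta_j)$ for a random point $\theta$ of the simplex $\Sigma_k=\{\theta\in\RR^k_{\ge0}:\sum_j\theta_j=1\}$. Since $(z_{sj})_j\in\Sigma_k$, every site has an index $j$ with $\theta_j\le z_{sj}$. The difficulty is that this event favors small values of $\theta_j$, for which $g_j(\theta_j)$ is large. The following inequality controls this correlation.

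\begin{lemma}\label{lem:balls}
Let $k\ge3$ and let $\theta$ be uniform in $\Sigma_k$. If $z\in\Sigma_k$ and $0\le w\le z$, then
\[
 \PP\bigl(\theta_j\notin(w_j,z_j]\text{ for all }j\bigr)\ \le\ k\sum_jz_jw_j .
\]
\end{lemma}
\begin{proof}
Call the probability $P$, and put $b=k-1$, $\delta_j=z_j-w_j$ and $\omega=\sum_jw_j$. Let $J=\{j:\theta_j\le z_j\}$, and let $y_j=z_j-\theta_j$ for $j\in J$. Almost surely $1\le\abs J\le b$. The numbers $\theta_i-z_i$ with $i\notin J$ are positive and add up to $\sum_{j\in J}y_j$. Integrating them out, we find that the pair $(J,y)$ has the density
\[
 \frac{b!}{(b-\abs J)!}\Bigl(\sum_{j\in J}y_j\Bigr)^{b-\abs J}\qquad\text{on }\prod_{j\in J}[0,z_j].
\]

Now throw $b$ balls independently and uniformly into the disjoint union of the \emph{bins} $[0,z_1],\dots,[0,z_k]$. Let $J$ be the set of occupied bins and $y_j$ the highest position of a ball in bin $j$. This pair has the same density: one chooses the highest ball for each bin in $J$, and every other ball must land below one of these. Call a ball in bin $j$ \emph{marked} if it lies in $[\delta_j,z_j]$. Since $\theta_j\le w_j$ means $y_j\ge\delta_j$, the number $P$ is the probability that every occupied bin contains a marked ball.

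This event fails if the first unmarked ball lands in a bin that receives no marked ball. Summing over the bin and the index of that ball gives
\[
 1-P\ \ge\ \sum_j\delta_jF_b(w_j),\qquad\text{where }F_b(u)=\sum_{i=0}^{b-1}(\omega-u)^i(1-u)^{b-1-i}.
\]
We show by induction that $F_b(u)\ge1+\omega-bu$ for $b\ge2$ and $0\le u\le\omega$. For $b=2$ equality holds. If $F_b(u)\le1$, then $F_{b+1}(u)\ge(1-u)F_b(u)\ge F_b(u)-u$. If $F_b(u)>1$, then
\[
 F_{b+1}(u)=(1-u)^b+(\omega-u)F_b(u)\ge1-bu+\omega-u.
\]
This completes the induction. Using $\sum_j\delta_j=1-\omega$ and the Cauchy--Schwarz inequality, we obtain
\[
 P\ \le\ \omega^2+b\sum_j\delta_jw_j\ \le\ k\sum_jw_j^2+k\sum_j\delta_jw_j\ =\ k\sum_jz_jw_j .\qedhere
\]
\end{proof}

We now fix the \emph{threshold distribution}. For $k\ge3$ it is the uniform distribution on $\Sigma_k$. For $k=2$ the lemma fails, and the distribution has to depend on the radii. We number them so that $r_1\le r_2$, put $\beta=(r_1+r_2)/(2r_2)\in[\frac12,1]$, draw $\theta_1$ uniformly from $[0,\beta]$, and set $\theta_2=1-\theta_1$.

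\begin{lemma}\label{lem:threshold}
Under the threshold distribution each $\theta_j$ has density at most $k$. Let $z\in\Sigma_k$, and let $g_j\colon(0,1]\to\RR_{\ge0}$ be nonincreasing with $\int_0^1g_j\le r_j$. Then
\begin{equation}\label{eq:threshold}
 \EE\min_{j\,:\,\theta_j\le z_j}g_j(\theta_j)\ \le\ k\sum_jz_jr_j .
\end{equation}
\end{lemma}
\begin{proof}
Let $k\ge3$. The density of $\theta_j$ is $(k-1)(1-t)^{k-2}\le k$. For $y\ge0$, the set $\{t\in(0,z_j]:g_j(t)>y\}$ is an initial interval. Its length $w_j(y)$ satisfies $\int_0^\infty w_j(y)\,dy\le r_j$. If the minimum in \eqref{eq:threshold} exceeds $y$, then $\theta_j\notin(w_j(y),z_j]$ for all $j$. By Lemma~\ref{lem:balls} this has probability at most $k\sum_jz_jw_j(y)$. Integration over $y$ gives \eqref{eq:threshold}.

Let $k=2$. Both densities are at most $1/\beta\le2$. If $z_1\ge\beta$, then always $\theta_1\le z_1$, and the expectation is at most $r_1/\beta\le2r_1$, which suffices. Otherwise $z_2>1-\beta$. As $g_2$ is nonincreasing, the expectation is at most
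\[
 \frac1\beta\Bigl(\int_0^{z_1}g_1+\int_{1-\beta}^{z_2}g_2\Bigr)\ \le\ \frac1\beta\Bigl(r_1+r_2-\frac{1-\beta}{z_2}\,r_2\Bigr)\ =\ 2r_2-\frac{r_2-r_1}{2\beta z_2}.
\]
Since $4\beta z_1z_2\le1$, this is at most $2r_2-2z_1(r_2-r_1)=2(z_1r_1+z_2r_2)$.
\end{proof}

\begin{proposition}\label{prop:round}
Let $x$ be feasible for \eqref{eq:lp}, and let $\theta$ have the threshold distribution. The expected loss of the Voronoi clustering of $c_1(\theta_1),\dots,c_k(\theta_k)$ is at most $k$ times the objective value of $x$.
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:chain}, every site $s$ satisfies
\[
 \min_j\td(s,c_j(\theta_j))\ \le\ \min_{j\,:\,\theta_j\le z_{sj}}g_j(\theta_j)+\sum_{j\,:\,\theta_j\le z_{sj}}\lambda_{sj}(\theta_j).
\]
By \eqref{eq:threshold}, the first term has expectation at most $k\sum_jz_{sj}r_j$. By the density bound and \eqref{eq:quantile}, the second has expectation at most $k\sum_{j,\lambda}\lambda x_{sj\lambda}$. Now sum over $s$.
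\end{proof}

\subsection{Anchors and radii}
It remains to find a program \eqref{eq:lp} whose value is close to $\ell^*$. Jain and Vazirani \cite{JV} gave a deterministic polynomial-time $6$-approximation for the $k$-median problem in a finite metric space. Apply it to $(S,\rho)$, obtaining a set $B\subseteq S$ of at most $k$ sites, and put $\Psi=\sum_s\rho(s,B)$. Moving each optimal centroid to a $\rho$-nearest site at most doubles the $\rho$-distance from any site to it. Hence Lemma~\ref{lem:rho} gives
\begin{equation}\label{eq:psi}
 \Psi/12\ \le\ \ell^*\ \le\ \ell(\mathcal C_B)\ \le\ n\Psi,
\end{equation}
where $\mathcal C_B$ is the Voronoi clustering of $B$. If $\Psi=0$ we are done, so assume $\Psi>0$.

\begin{algorithm}[ht]
\caption{tropical $k$-means clustering by rounding}\label{alg}
\begin{algorithmic}[1]
\REQUIRE sites $S$, number of clusters $k$, rational accuracy $0<\eps\le\frac12$
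\STATE Compute $B$ and $\Psi$.
\STATE Let $\Lambda$ consist of the numbers $(1+\eps)^i\eps\Psi/(12m)$ for $i=0,1,\dots$, up to the first one that exceeds $3n\Psi$.
\STATE Let $A$ consist of $B$ and $\lceil12k\eps^{-2}\ln(kn/\eps)\rceil$ independent random sites, where $s$ is drawn with probability $\rho(s,B)/\Psi$.
\FOR{all anchors in $A^k$ and radii in $\Lambda^k$ for which \eqref{eq:lp} is feasible}
\STATE Solve \eqref{eq:lp} and draw $\theta$ from the threshold distribution.
\STATE Record the Voronoi clustering of $c_1(\theta_1),\dots,c_k(\theta_k)$.
\ENDFOR
\RETURN the best among $\mathcal C_B$ and the recorded clusterings, with its tropical medians
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:guess}
With probability at least $1-\eps/n$, one of the programs in Algorithm~\ref{alg} has value at most $(1+8\eps)\ell^*$.
\end{lemma}
\begin{proof}
Take an optimal clustering with nonempty clusters $C_1,\dots,C_k$, centroids $c_j^*$ and cluster losses $\ell_j$. Let $D_j$ consist of the $\lceil\eps\abs{C_j}\rceil$ sites $s\in C_j$ with the smallest $\td(s,c_j^*)$. For $p\in D_j$, fewer than $\eps\abs{C_j}$ sites of $C_j$ are strictly closer to $c_j^*$ than $p$. In particular $\td(p,c_j^*)\le2\ell_j/\abs{C_j}$, and so
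\begin{equation}\label{eq:near}
 \sum_{s\in C_j}\max\{\td(s,c_j^*),\td(p,c_j^*)\}\ \le\ (1+2\eps)\ell_j .
\end{equation}

If $\sum_{p\in D_j}\rho(p,B)\ge\eps^2\ell^*/k$, then by \eqref{eq:psi} each sample lies in $D_j$ with probability at least $\eps^2/(12k)$. So $A$ misses $D_j$ with probability at most $\eps/(kn)$. Otherwise, some $p\in D_j$ has $\rho(p,B)\le\eps\ell^*/(k\abs{C_j})$. Thus, with probability at least $1-\eps/n$, there are $p_j\in D_j$ and $a_j\in A$ for all $j$ such that
\[
 \rho(p_j,a_j)\le\frac{\eps\ell^*}{k\abs{C_j}} .
\]
Write $a_j-p_j\equiv u_j-u_j'$ modulo $\RR\one$, where $u_j,u_j'\ge0$ and $\norm{u_j}_1+\norm{u_j'}_1=\rho(p_j,a_j)$. Put $c_j=c_j^*+u_j$. Then $\td(s,c_j)\le\td(s,c_j^*)+\norm{u_j}_1$ for all $s$, and $\td(a_j,c_j)\le\td(p_j,c_j^*)+\norm{u_j'}_1$. With \eqref{eq:near} this yields
\begin{equation}\label{eq:anchored}
 \sum_j\sum_{s\in C_j}\max\{\td(s,c_j),\td(a_j,c_j)\}\ \le\ (1+3\eps)\ell^*\ \le\ 3n\Psi .
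\end{equation}

Add a multiple of $\one$ to $c_j$ so that $\max_i(a_{ji}-c_{ji})=0$. Then $c_j\ge a_j$ and $\sigma(c_j)=\td(a_j,c_j)$. For $s\in C_j$ let $y_s=\max\{0,\,n\max_i(s_i-c_{ji})\}$. By \eqref{eq:split}, the summand of $s$ in \eqref{eq:anchored} equals $\sigma(c_j)+y_s$. Round $\sigma(c_j)$ up to $r_j\in\Lambda$ and $y_s$ up to $\lambda_s\in\Lambda$. Set $x_{sj\lambda_s}=1$ for $s\in C_j$, and set all other variables to zero.

We have $\pi_{ji}\le1$, and $\pi_{ji}(h)=0$ for $h>c_{ji}$. As $\sigma(c_j-a_j)\le r_j$, the point $x$ is feasible. Its value is at most
\[
 (1+\eps)(1+3\eps)\ell^*+2m\cdot\frac{\eps\Psi}{12m}\ \le\ (1+8\eps)\ell^*.\qedhere
\]
\end{proof}

We can now prove our main result.

\begin{theorem}\label{thm:main}
Let $k\ge2$ and $0<\eps\le1$. Given sites in $\torus n$, for arbitrary $n$, a randomized algorithm finds a partition into at most $k$ clusters with expected loss at most $(k+\eps)\ell^*$. Its running time is $(k/\eps)^{O(k)}$ times a fixed polynomial in the input size. For fixed $k$ and $\eps$, the same bound is achieved deterministically in polynomial time. If the sites are equidistant trees, then so are the centroids.
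\end{theorem}
\begin{proof}
Algorithm~\ref{alg} never returns a loss above $\ell(\mathcal C_B)\le12n\ell^*$. By Proposition~\ref{prop:round} and Lemma~\ref{lem:guess}, its expected loss is at most $k(1+8\eps)\ell^*+12\eps\ell^*$. The thresholds have bounded densities and are only compared with polynomially many rational numbers. So polynomially many random bits reproduce the distribution of a recorded clustering up to total variation $\eps/n$, which costs another $12\eps\ell^*$. Running the algorithm with accuracy $\eps/(20k)$ gives the stated factor.

The number of programs is at most $(\abs A\abs\Lambda)^k\le(k/\eps)^{O(k)}(\ln mn)^{2k}$, and $(\ln mn)^{2k}\le(2k)!\,mn$. This gives the running time.

For the deterministic version take $A=S$. Each function $c_j(t)$ takes at most $m\abs\Lambda+1$ values, and we try all combinations.
\end{proof}

\subsection{Many clusters}
A different relaxation avoids the guessing, at the price of a larger factor. In the next statement $\ell^*$ still denotes the optimum for $k$ clusters.

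\begin{theorem}\label{thm:poly}
Given sites in $\torus n$ and integers $k'\ge k$, one can find in deterministic polynomial time a partition into at most $k'$ clusters with loss at most
\[
 \frac{k'(k'+1)}{k'+1-k}\,\ell^*.
\]
The factor is $k(k+1)$ for $k'=k$, and $4k-2$ for $k'=2k-1$.
\end{theorem}
\begin{proof}
Scale the sites to be integral. The loss of a cluster is the minimum of $\sum_{s,i}(c_i-y_s-s_i)$ subject to $c_i-y_s\ge s_i$. This system is totally unimodular, so $\ell^*$ is an integer.

For an integer $T$ we define a polyhedron $\mathcal P_T$. Its variables are $u_p\in\RR^n$ and $t_p\in\RR$ for $p\in S$, and $X_{ps}=X_{sp}\in[0,1]$ for pairs of sites. Its constraints are
\begin{gather}
 \sum_pt_p\le T,\qquad\gamma(u_p)\le t_p,\qquad\gamma\bigl(u_p+X_{ps}(p-s)\bigr)\le t_p+t_s,\label{eq:easy}\\
 \sum_{\{p,s\}\subseteq Q}X_{ps}\ge k'+1-k\qquad\text{for all }Q\subseteq S\text{ with }\abs Q=k'+1.\label{eq:clique}
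\end{gather}
Each constraint involving $\gamma$ amounts to $n$ linear inequalities. If $T\ge\ell^*$, then $\mathcal P_T\ne\emptyset$. Indeed, in an optimal clustering let $p+u_p$ be the centroid of $p$, let $t_p=\gamma(u_p)$, and let $X_{ps}$ indicate that $p$ and $s$ share a cluster.

Put $\alpha=\binom{k'+1}2/(k'+1-k)$ and consider a point satisfying \eqref{eq:easy}. Scan the sites in order of increasing $t_s$. Call $s$ a \emph{leader} if $X_{ps}<1/\alpha$ for all earlier leaders $p$. If there are $k'+1$ leaders, they violate \eqref{eq:clique}. Otherwise, take the centroid $p+\alpha u_p$ for each leader $p$. The leader is at distance at most $\alpha t_p$ from it. Any other site $s$ has a leader $p$ with $t_p\le t_s$ and $X=X_{ps}\ge1/\alpha$. Then
\[
 \td(s,p+\alpha u_p)\ \le\ \frac1X\,\gamma\bigl(u_p+X(p-s)\bigr)+\Bigl(\alpha-\frac1X\Bigr)\gamma(u_p)\ \le\ \frac{t_s}X+\alpha t_p\ \le\ 2\alpha t_s .
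\]
So every point yields either a violated constraint or a clustering with loss at most $2\alpha T$.

Use this procedure as the separation oracle in the ellipsoid method \cite{GLS}, and stop as soon as a clustering appears. In polynomial time we get such a clustering or learn that $\mathcal P_T=\emptyset$. Binary search between $-1$ and $\sum_s\td(s,0)$ finds a $T$ with the first outcome for $T$ and the second for $T-1$. Then $T\le\ell^*$, because $\ell^*$ is an integer.
\end{proof}

\section{Hardness of tropical $k$-means clustering}\label{sec:hard}

By Lemma~\ref{lem:tree} it suffices to construct hard instances from $0/1$-vectors. We write $\one_U$ for the indicator vector of a set $U$. The sites are no longer normalized to have coordinate sum zero.

\subsection{Vertex covers}
In a \emph{$k$-partite $k$-uniform hypergraph} the vertices come with a partition $V=V_1\sqcup\dots\sqcup V_k$, and every edge has exactly one vertex in each part. For $k\ge4$ and $\eps>0$, the minimum vertex cover of such a hypergraph is NP-hard to approximate within $\frac k2-1+\frac1{2k}-\eps$; see \cite[Theorem 1.4]{SS} and \cite{GSS}.

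\begin{theorem}\label{thm:np}
For every fixed $k\ge4$ and $\eps>0$, it is NP-hard to approximate tropical $k$-means clustering within $\frac k2-1+\frac1{2k}-\eps$, even for binary equidistant trees of a single combinatorial type.
\end{theorem}
\begin{proof}
Take a hypergraph as above, with $q$ vertices, edge set $\mathcal E\ne\emptyset$ and minimum cover size $\tau$. Fix $0<\zeta<1$, let $M=\lceil2q\abs{\mathcal E}/\zeta\rceil$, and let $n=\max\{(k+1)q,\lceil Mq/\zeta\rceil\}$. Among the $n$ coordinates choose disjoint sets $V,B_1,\dots,B_k$ of size $q$. The sites are one copy of $\one_E$ for each $E\in\mathcal E$, and $M$ copies of
\[
 a_j=\one_{(V\setminus V_j)\cup B_j}\qquad\text{for each }j\in[k].
\]

Given a minimum cover $T$, let $c_j=a_j+\one_{T\cap V_j}$. Each edge satisfies $\one_E\le c_j$ for some $j$, and then $\td(\one_E,c_j)\le2q$. Hence $\ell^*\le M\tau+2q\abs{\mathcal E}\le(1+\zeta)M\tau$.

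Conversely, from a clustering with loss $L$ we construct a cover $T$ with $(1-\zeta)M\abs T\le L$. If $L\ge Mq$, take $T=V$. Otherwise compute the centroids, and send every site to a nearest one. Each $a_j$ is at distance less than $q$ from its centroid. The blocks $B_i$ and $B_j$ give $\rho(a_i,a_j)\ge2q$ for $i\ne j$. By Lemma~\ref{lem:rho}, the $a_j$ therefore have $k$ different centroids. We may write these as $c_j=a_j+u_j$ with $u_j\ge0$ and $\norm{u_j}_1=\td(a_j,c_j)$.

Suppose that $\one_E$ is sent to $c_j$, and let $v$ be the vertex of $E$ in $V_j$. Since $\sigma(c_j)\ge q\ge\abs E$, we have $Mq>\td(\one_E,c_j)\ge n(1-u_{jv})$. So $T=\bigcup_j\{v\in V_j:u_{jv}\ge1-\zeta\}$ is a cover, and $(1-\zeta)M\abs T\le M\sum_j\norm{u_j}_1\le L$.

The reduction thus preserves approximation factors up to $(1+\zeta)/(1-\zeta)$. Choose $\zeta$ small and apply Lemma~\ref{lem:tree}.
\end{proof}

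Under the Unique Games Conjecture the hardness of the cover problem, and hence of clustering, rises to $\frac k2-\eps$ \cite{GSS}. A proof of that conjecture is given in the recent preprint \cite{UG}. Vertex covers cannot lead further, because Lov\'asz's algorithm achieves $k/2$.

\subsection{Small-set expansion}\label{ssec:sse}
Let $G$ be a regular graph on $V$, possibly with edge weights. We identify $G$ with its random walk operator. Norms and inner products of functions refer to the uniform probability measure $\mu$. For $T\subseteq V$, let $\inn(T)=\langle\one_T,G\one_T\rangle$ be the probability that a random step starts and ends in $T$.

The \emph{Small-Set Expansion Hypothesis} of Raghavendra and Steurer \cite{RS} says that for every $\eta>0$ there is a $\delta>0$ for which it is NP-hard to distinguish the following two cases, where $\delta\abs V$ is an integer.
\begin{itemize}
\item[(Yes)] Some $T$ with $\mu(T)=\delta$ has $\inn(T)\ge(1-\eta)\delta$.
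\item[(No)] Every $T$ with $\mu(T)=\delta$ has $\inn(T)\le\eta\delta$.
\end{itemize}
We may assume that $\abs V$ exceeds any given constant; in particular $\delta\abs V\ge2$. In the No case,
\begin{equation}\label{eq:sse}
 \inn(T)\le2M^2\eta\delta\qquad\text{whenever }M\ge1\text{ and }\mu(T)\le M\delta .
\end{equation}
If $\mu(T)\le\delta$, this follows by enlarging $T$. Otherwise, a random subset of $T$ of measure $\delta$ contains each edge inside $T$ with probability at least $1/(2M^2)$. Taking $T=V$ shows that large No instances exist only if $\delta\le2\eta$, so we may assume this too.

We use the Efron--Stein decomposition $f=\sum_{Y\subseteq[R]}f_Y$ of a function on $V^R$; see \cite[Chapter 8]{OD}. The component $f_Y$ depends only on the variables in $Y$ and has mean zero in each of them. Functions with this property for different sets of independent variables are orthogonal. Applying $G$ in one variable commutes with the decomposition and does not increase norms.

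\begin{proposition}\label{prop:hyper}
For $k\ge2$ and $0<\eps<1$ there are $\eta>0$ and $t\in\mathbb N$ with the following property. For each fixed $\delta\le2\eta$, one can compute from $G$ in polynomial time a set $W$ with $\abs W\ge\abs V$ and the distribution of a random set $E\subseteq W$ with $1\le\abs E\le t$ such that:
\begin{enumerate}
\item In the Yes case, $W$ has a partition into sets $W_1,\dots,W_k$ of size at most $(\frac1k+\eps)\abs W$ such that $E$ lies in a single part with probability at least $1-2\eps$.
\item In the No case, $\PP(E\cap U=\emptyset)\le5\eps$ for all $U\subseteq W$ with $\abs U\ge\eps\abs W$.
\end{enumerate}
\end{proposition}
\begin{proof}
We first fix the constants. Choose $K\ge1$ so that every binomial distribution with mean at least $K$ and success probability at most $\frac12$ has all atoms at most $\eps$. Then choose, in this order,
\begin{gather*}
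 B=\Bigl\lceil\frac4{\eps^3}\Bigr\rceil,\qquad\xi\le\frac\eps{2KB},\qquad\ln\frac1\kappa=\frac{e^{2/\xi}}\eps\ln\frac2\eps,\\
 t=\Bigl\lceil\frac1\kappa\ln\frac1\eps\Bigr\rceil,\qquad\tau=\frac\kappa8,\qquad\zeta\le\frac{\eps\xi\tau^2}{2B},
\end{gather*}
where $1/\xi$ and $1/\zeta$ are positive integers. Finally, $\eta$ is sufficiently small in terms of all of these. Let $R$ be the least multiple of $1/(\xi\zeta)$ with $R\delta\ge K$. As $\delta\le2\eta$, we have $R\delta\le2K$. Put $R_0=(1-\xi)R$.

Let $W=V^R$. To generate $E$, draw an array $A\in V^{R\times B}$ and indices $z_1,\dots,z_{R_0}\in[B]$ uniformly. Then produce $t$ elements of $W$ independently, as follows. Draw $z_{R_0+1},\dots,z_R\in[B]$ uniformly, form $A_z=(A_{1z_1},\dots,A_{Rz_R})$, move each entry by one random step of $G$, and permute the entries uniformly. Let $E$ be the set of these elements. Since $R$, $B$ and $t$ are constants, the distribution of $E$ is computable in polynomial time.

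Suppose that $T$ witnesses the Yes case. For uniform $w\in W$, the number of entries of $w$ in $T$ is binomial, with atoms at most $\eps$. Distribute its values among $k$ classes, always adding to a class of least probability. This defines parts $W_j$ of measure at most $\frac1k+\eps$. All elements of $E$ have the same number of entries in $T$, unless one of the last $\xi R$ rows of $A$ meets $T$, or one of the $tR$ steps enters or leaves $T$. This has probability at most
\[
 \xi RB\delta+2tR\eta\delta\ \le\ \eps+4tK\eta\ \le\ 2\eps .
\]

Now consider the No case and a set $U$ of measure at least $\eps$. Let $f(w)$ be the probability that a random permutation of $w$ lies in $U$, and let $F=G^{\otimes R}f$. Both functions are symmetric, take values in $[0,1]$, and have mean at least $\eps$. For uniform $A$ and $z\in[B]^R$ consider the martingale
\[
 g_i=\EE\bigl[F(A_z)\mid A,z_1,\dots,z_i\bigr],\qquad0\le i\le R_0 .
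\]
Then $\PP(E\cap U=\emptyset)=\EE(1-g_{R_0})^t\le\PP(g_{R_0}<\kappa)+\eps$. Call an increment with $\abs{g_{i+1}-g_i}>\kappa/2$ a \emph{jump}. The next three claims give $\PP(g_{R_0}<\kappa)\le4\eps$.

\begin{claim}
We have $\PP(g_0<\eps/2)\le\eps$.
\end{claim}
\begin{claimproof}
The average of $F_Y(A_z)$ over $z$ is an average of $B^{\abs Y}$ orthogonal functions of $A$, each of norm $\norm{F_Y}$. Different sets $Y$ give orthogonal contributions. So $g_0$ has variance $\sum_{Y\ne\emptyset}B^{-\abs Y}\norm{F_Y}^2\le1/B$. Its mean is at least $\eps$, and Chebyshev's inequality applies.
\end{claimproof}

\begin{claim}
The probability that a jump occurs is at most $2\eps$.
\end{claim}
\begin{claimproof}
Fix $j\in[R_0]$ and $z_1,\dots,z_{j-1}$. Let $I=\{j,\dots,R\}$, so that $\abs I>\xi R$. Let $J$ consist of the first $L=\zeta\xi R$ elements of $I$. Let $f'$ arise from $f$ by applying $G$ in every variable except the $j$th. For $Y\ni j$ and $v\in V$, let $h_Y(v)$ be the average of
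\[
 f'_Y(A_{1z_1},\dots,A_{j-1,z_{j-1}},\,v,\,A_{j+1,z_{j+1}},\dots,A_{Rz_R})
\]
over $z_{j+1},\dots,z_R$. Split $h=\sum_{Y\ni j}h_Y$ as $h_0+h_1$, where $h_0$ collects the terms with $Y\cap J=\{j\}$. These random functions on $V$ do not depend on row $j$ of $A$, and
\[
 g_j-g_{j-1}=Gh(A_{jz_j})-\frac1B\sum_{b=1}^BGh(A_{jb}).
\]
So a jump at this step requires $\abs{Gh_0(A_{jb})}>\tau$ or $\abs{Gh_1(A_{jb})}>\tau$ for some $b$.

We treat $h_0$ for fixed $A$. Apply $G$ to $f$ in the variables $l\notin J$, evaluate these at $A_{lz_l}$, and average over the $z_l$ with $l\in I\setminus J$. This gives a symmetric function $V^J\to[0,1]$, whose component for $\{j\}$ is $h_0$. Its $L$ singleton components have equal norms. Hence $\norm{h_0}^2\le1/L$, and also $\abs{h_0}\le1$. Let
\[
 P=\{v:\abs{h_0(v)}>\tau/2\}\qquad\text{and}\qquad Q=\{v:\abs{Gh_0(v)}>\tau\}.
\]
Then $\mu(P\cup Q)\le5/(\tau^2L)\le M\delta$ for $M=5/(\tau^2\zeta\xi)$. A step from any vertex of $Q$ ends in $P$ with probability at least $\tau/2$. So \eqref{eq:sse} gives
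\[
 \mu(Q)\ \le\ \frac2\tau\inn(P\cup Q)\ \le\ \frac{4M^2\eta\delta}\tau .
\]

We treat $h_1$ on average over $A$. Orthogonality, as in Claim 1, gives
\[
 \EE\norm{h_1}^2\ \le\sum_{Y\ni j,\ \abs{Y\cap J}\ge2}B^{1-\abs{Y\cap I}}\norm{f_Y}^2 .
\]
By symmetry, $\norm{f_Y}$ depends only on $\abs Y$. Among the sets $Y$ with given $Y\setminus I$ and given $s=\abs{Y\cap I}$, the fraction occurring in this sum is at most
\[
 (L-1)\frac{s(s-1)}{\abs I(\abs I-1)}\ \le\ \frac{\zeta}{\xi R}\,s(s-1).
\]
Since $s(s-1)B^{1-s}\le2$ and $\sum_Y\norm{f_Y}^2\le1$, we get $\EE\norm{h_1}^2\le2\zeta/(\xi R)$. By Markov's inequality and the choice of $\zeta$, we have $\PP(\abs{Gh_1(A_{jb})}>\tau)\le\eps/(BR)$.

A union bound over $j$ and $b$ bounds the probability of a jump by $\eps+8KBM^2\eta/\tau$. As $M$ does not depend on $\eta$ or $\delta$, this is at most $2\eps$.
\end{claimproof}

\begin{claim}
The probability that $g_0\ge\eps/2$, no jump occurs, and $g_{R_0}<\kappa$ is at most $\eps$.
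\end{claim}
\begin{claimproof}
Let $i<R_0$ and suppose that $g_i>0$. Given $A,z_1,\dots,z_i$, the function $F(A_z)/g_i$ is a probability density in $z_{i+1},\dots,z_R$ with respect to the uniform measure. It is bounded by $1/g_i$, so its relative entropy is at most $\ln(1/g_i)$. By subadditivity of entropy, the relative entropies of its $R-i$ marginals add up to at most $\ln(1/g_i)$.

The first marginal density is $q=g_{i+1}/g_i$. Permuting the rows $i+1,\dots,R$ of $A$ permutes the marginals and leaves $g_0,\dots,g_i$ unchanged, because $F$ is symmetric. Consequently,
\begin{equation}\label{eq:entropy}
 \EE[q\mid g_0,\dots,g_i]=1\quad\text{and}\quad\EE[q\ln q\mid g_0,\dots,g_i]\le\frac{\ln(1/g_i)}{\xi R}.
\end{equation}

Let $Z_i=\ln(1/g_i)$ if $g_0\ge\eps/2$ and $g_{l+1}\ge g_l/2$ for all $l<i$. Otherwise let $Z_i=0$. The function
\[
 \psi(q)=1-q+2(q\ln q-q+1)
\]
is nonnegative on $[0,\frac12]$. For $q\ge\frac12$ we have $\psi(q)\ge-\ln q$, since both sides agree to first order at $1$ and $\psi''(q)=2/q\ge1/q^2$. So $Z_{i+1}\le Z_i+\psi(q)$ in the first case of the definition of $Z_i$, and $Z_{i+1}=0$ in the second.

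By \eqref{eq:entropy}, the sequence $(1+\frac2{\xi R})^{-i}Z_i$ is a nonnegative supermartingale, and $Z_0\le\ln(2/\eps)$. The maximal inequality gives
\[
 \PP\Bigl(\max_iZ_i\ge\ln\frac1\kappa\Bigr)\ \le\ \frac{e^{2/\xi}\ln(2/\eps)}{\ln(1/\kappa)}\ =\ \eps .
\]
On the event in the claim, let $i$ be the first index with $g_i<\kappa$. For $l<i$ we have $g_{l+1}\ge g_l-\kappa/2\ge g_l/2$. Hence $Z_i>\ln(1/\kappa)$, which proves the claim.
\end{claimproof}

Altogether $\PP(E\cap U=\emptyset)\le5\eps$.
\end{proof}

\begin{theorem}\label{thm:sse}
Assume the Small-Set Expansion Hypothesis. For every fixed $k\ge2$ and $1\le\alpha<k$, it is NP-hard to approximate tropical $k$-means clustering within $\alpha$, even for binary equidistant trees of a single combinatorial type.
\end{theorem}
\begin{proof}
Apply Proposition~\ref{prop:hyper} with a small $\eps$, and let $n=\abs W$. We may assume $t\le\eps n$. The sites are the vectors $\one_E\in\{0,1\}^W$. By rounding the probabilities, we choose polynomially bounded multiplicities such that a uniformly random site has the distribution of $\one_E$ up to total variation $\eps$.

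In the Yes case use the centroids $\one_{W_j}$. We always have $\td(\one_E,\one_{W_j})\le\abs{W_j}+n$, and the term $n$ disappears if $E\subseteq W_j$. Hence $\ell^*\le(\frac1k+4\eps)mn$.

In the No case take any centroids $c_1,\dots,c_k$, each normalized to have minimum $0$. Let $U_j(h)=\{w\in W:c_{jw}\le h\}$. Then $\sigma(c_j)\ge\int_0^1(n-\abs{U_j(h)})\,dh$. The largest coordinate of $\one_E-c_j$ is at least $\max\{0,\,1-\min_{w\in E}c_{jw}\}$. This is the length of the set of $h\in[0,1]$ for which $E$ meets $U_j(h)$. Writing brackets for the indicator of a condition, we obtain
\[
 \td(\one_E,c_j)\ \ge\ -t+\int_0^1\Bigl(n-\abs{U_j(h)}+n\,[E\cap U_j(h)\ne\emptyset]\Bigr)\,dh .
\]
The integrand is nonnegative. It is at least $(1-\eps)n$ unless $\abs{U_j(h)}>\eps n$ and $E$ misses $U_j(h)$. For each $h$, the fraction of sites for which this exception occurs for some $j$ is at most $6k\eps$. Hence $\ell^*\ge(1-2\eps-6k\eps)mn$.

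The ratio of the two bounds tends to $k$ as $\eps\to0$. Lemma~\ref{lem:tree} transfers the gap to trees.
\end{proof}

Together with Theorem~\ref{thm:main}, this determines the threshold.

\begin{corollary}
Assume the Small-Set Expansion Hypothesis and $\mathrm P\ne\mathrm{NP}$. For every fixed $k\ge2$, the infimum of the competitive factors achievable in polynomial time for tropical $k$-means clustering of equidistant trees is exactly $k$.
\end{corollary}

\section{Outlook}\label{sec:outlook}

If $k$ is part of the input, our bounds leave a gap between $\Omega(k)$ and $k(k+1)$. Theorem~\ref{thm:poly} gives a linear factor with $2k-1$ clusters. Is there a polynomial-time algorithm with factor $O(k)$ that uses only $k$?

Our results are worst-case guarantees, and we have not implemented the algorithms. Since Lloyd's iteration never increases the loss, either algorithm can replace the seeding in \cite{LW} and keep its guarantee. Both solve linear programs and are far more expensive than that seeding. Can a simple sampling rule that forms tropical sums of sites, as in \eqref{eq:chain}, achieve a factor independent of the number of taxa?

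\small
\begin{thebibliography}{EWW22}

\bibitem[ABS10]{ABS} M.~R. Ackermann, J.~Bl\"omer and C.~Sohler. Clustering for metric and nonmetric distance measures. \emph{ACM Trans. Algorithms} 6 (2010).

\bibitem[AK06]{AK} F.~Ardila and C.~J. Klivans. The Bergman complex of a matroid and phylogenetic trees. \emph{J. Combin. Theory Ser. B} 96 (2006).

\bibitem[AM10]{AM} O.~Amini and M.~Manjunath. Riemann--Roch for sub-lattices of the root lattice $A_n$. \emph{Electron. J. Combin.} 17 (2010).

\bibitem[AV07]{AV} D.~Arthur and S.~Vassilvitskii. $k$-means++: the advantages of careful seeding. SODA 2007.

\bibitem[BK09]{BK} N.~Bansal and S.~Khot. Optimal long code test with one free bit. FOCS 2009.

\bibitem[CE11]{CE} C.~Chekuri and A.~Ene. Submodular cost allocation problem and applications. arXiv:1105.2040.

\bibitem[CJ24]{CJ} A.~Com\u aneci and M.~Joswig. Tropical medians by transportation. \emph{Math. Program.} 205 (2024). arXiv:2205.00036.

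\bibitem[CKL21]{CKL} V.~Cohen-Addad, Karthik C.~S. and E.~Lee. On approximability of clustering problems without candidate centers. SODA 2021. arXiv:2010.00087.

\bibitem[CNS22]{CNS} D.~Chakrabarty, M.~Negahbani and A.~Sarkar. Approximation algorithms for continuous clustering and facility location problems. arXiv:2206.15105.

\bibitem[EWW22]{EWW} R.~Eldan, A.~Wigderson and P.~Wu. An optimal ``it ain't over till it's over'' theorem. arXiv:2208.03450.

\bibitem[GLS88]{GLS} M.~Gr\"otschel, L.~Lov\'asz and A.~Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.

\bibitem[GSS15]{GSS} V.~Guruswami, S.~Sachdeva and R.~Saket. Inapproximability of minimum vertex cover on $k$-uniform $k$-partite hypergraphs. \emph{SIAM J. Discrete Math.} 29 (2015).

\bibitem[JKS12]{JKS} R.~Jaiswal, A.~Kumar and S.~Sen. A simple $D^2$-sampling based PTAS for $k$-means and other clustering problems. arXiv:1201.4206.

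\bibitem[JV01]{JV} K.~Jain and V.~V. Vazirani. Approximation algorithms for metric facility location and $k$-median problems using the primal-dual schema and Lagrangian relaxation. \emph{J. ACM} 48 (2001).

\bibitem[LW26]{LW} F.~Lenzen and L.~Weis. Tropical $k$-means clustering for phylogenetic trees. arXiv:2602.24095.

\bibitem[Man17]{Man} P.~Manurangsi. Inapproximability of maximum biclique problems, minimum $k$-cut and densest at-least-$k$-subgraph from the Small Set Expansion Hypothesis. arXiv:1705.03581.

\bibitem[Miz25]{Miz} R.~Mizutani. An approximation algorithm for monotone submodular cost allocation. arXiv:2511.00470.

\bibitem[MOO10]{MOO} E.~Mossel, R.~O'Donnell and K.~Oleszkiewicz. Noise stability of functions with low influences: invariance and optimality. \emph{Ann. of Math.} 171 (2010).

\bibitem[ODo14]{OD} R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.

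\bibitem[Ope26]{UG} OpenAI. The Unique Games Theorem. Preprint, September 2026. \url{https://github.com/openai/math}.

\bibitem[RS10]{RS} P.~Raghavendra and D.~Steurer. Graph expansion and the Unique Games Conjecture. STOC 2010.

\bibitem[RST12]{RST} P.~Raghavendra, D.~Steurer and M.~Tulsiani. Reductions between expansion problems. CCC 2012. arXiv:1011.2586.

\bibitem[SS11]{SS} S.~Sachdeva and R.~Saket. Nearly optimal NP-hardness of vertex cover on $k$-uniform $k$-partite hypergraphs. arXiv:1105.4175.

\end{thebibliography}
\end{document}
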